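# Descending from the Lasso in folded concave penalized regression: local solutions, global solutions, and the error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much accuracy can be lost when the Lasso is replaced by a local solution of *folded concave penalized sparse linear regression* (FCPSLR) with a smaller objective value. Existing theory compares upper bounds for the two estimators under eigenvalue conditions. We compare their actual risks, for every normalized design, true parameter and Lasso tuning. The answer depends on the error distribution, and light tails make the loss polynomial. Let $\sigma^2u$ be the risk of the Lasso, and let $\Psi(u)$ be the fraction of pure noise entries that survive soft thresholding at that risk. For symmetric, log-concave, sub-Gaussian errors we prove three results, with risks in units of $\sigma^2$. (i) Up to logarithmic factors, the worst local solution below the Lasso has risk at most $\Psi(u)$, and one step of local linear approximation can attain this. (ii) For global solutions the sharp bound is the geometric mean $\sqrt{u\Psi(u)}$. It also holds for all solutions below a *pruned Lasso*, obtained by convex optimization and sampling. (iii) For Gaussian errors the exact orders are $u\ln^2p$ and $u\ln p$. For uniform errors the orders are $u^{1/3}$ and $u^{2/3}$ up to logarithms. We also treat random signs, for which they are $1$ and $u^{1/2}$.

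**Keywords:** Sparse recovery; Folded concave penalty; Lasso; Local solutions; Degrees of freedom

## 1 Introduction

Let $b=Ax^{true}+W$, where $A\in\mathbb R^{n\times p}$ is a fixed design with columns $a_1,\dots,a_p$, and $W$ has independent entries distributed as a symmetric, nondegenerate variable $\varepsilon$. The *model error* of a vector $x$ is
$$\mathrm{ME}(x)=\tfrac1n\|A(x-x^{true})\|^2,$$
and the *risk* of an estimator is its expected ME. The Lasso [20] and FCPSLR minimize, respectively,
$$\tfrac1{2n}\|Ax-b\|^2+\lambda_{lasso}\|x\|_1\qquad\text{and}\qquad f(x)=\tfrac1{2n}\|Ax-b\|^2+\sum_iP_\lambda(|x_i|).$$
Here $P_\lambda(0)=0$, and $P_\lambda$ is either the SCAD penalty [7], with $P_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ and $a>1$, or the MCP [23], with $P'_\lambda(t)=(\lambda-t/a)_+$ and $a>0$.

Since $f$ is not convex, it is usual to start at the Lasso and descend, for example by *local linear approximation* (LLA) [8,26]. Liu, Yao, Li and Ye [15] gave a theory for this practice that does not depend on the algorithm. They considered all points of the sub-level set $\{x:f(x)\le f(x^{lasso})\}$ that satisfy a *significant subspace second-order necessary condition* (S³ONC). For the MCP, sub-Gaussian errors and a restricted eigenvalue (RE) constant $\kappa$, they bounded the ME of these points by $O(\sigma^2\|x^{true}\|_0\ln p/(\kappa n))$, which is also the standard bound for the Lasso.

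That result compares two upper bounds. On a given instance the Lasso may be far better than its bound, and it may be accurate when $\kappa=0$. We therefore ask:

> If the Lasso is accurate on a given instance, for whatever reason, how accurate must the solutions in its sub-level set be? How much is gained by solving FCPSLR globally?

Suppose that the Lasso has risk $\sigma^2u$, with $u\ge\ln p/n$. The table gives the largest possible risk of FCPSLR in units of $\sigma^2$. The function $\Psi$ is defined in Section 2.1.

| Errors | Worst S³ONC solution below the Lasso | Global solution |
|---|---|---|
| Gaussian | $u\ln^2p$ | $u\ln p$ |
| Log-concave, sub-Gaussian | $\Psi(u)$ | $\sqrt{u\Psi(u)}$ |
| Uniform | $u^{1/3}$ | $u^{2/3}$ |
| Random signs | $1$ | $u^{1/2}$ |

The first row is sharp up to constants for $u\le n^{-1/2}$, and the others up to factors $O(\ln^2p)$. The upper bounds hold for all $n$ and $p$ and for both penalties. The matching examples have $p\approx n$, and those for the last column use the MCP.

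Theories of local solutions, such as [8,9,15,16], assume RE or a related curvature condition, as does the analysis of least squares refitting in [2]. She [18] proves an oracle inequality for global solutions on arbitrary designs, and Foster and George [10] find a $\ln p$ risk inflation for subset selection. Both compare with the best sparse approximation, which they do not relate to the risk of the Lasso. The papers [1,5,14,24] study the opposite question of how suboptimal the Lasso can be. Simulations in which the Lasso beats subset selection appear in [11].

The closest result is that of Chetverikov, Liao and Chernozhukov [3, Section 5]. They bound the support size of the Lasso by its prediction error, using the degrees of freedom formula [21,25]. They assume a sparse parameter and a well-conditioned random design, and their noise assumption excludes bounded errors. Our Theorem 1 builds on their idea, removes these restrictions, and shows that the relation becomes nonlinear for bounded errors. To our knowledge, the dependence on $\Psi$ and the gap between the two columns of the table are new.

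Section 2 bounds the sparsity of the Lasso and introduces the pruned Lasso. Section 3 states the statistical results, and Section 4 proves them. Section 5 discusses computation, and Section 6 concludes.

Throughout, $p\ge3$ and $L:=\ln p$. The Euclidean norm is $\|\cdot\|$, and $\Pi_T$ is the orthogonal projection onto the span of $\{a_i:i\in T\}$. If the Lasso has several solutions, $x^{lasso}$ is the one for which $(|x_1|,\dots,|x_p|)$ is lexicographically smallest. Its support is $S$, and $\lambda_{lasso}>0$ is deterministic.

## 2 Necessary Conditions and the Sparsity of Two Initial Solutions

### 2.1 Necessary conditions and the noise profile

Following [15], a point satisfies the S³ONC if it is first-order stationary and $\partial^2f/\partial x_i^2\ge0$ at each nonzero coordinate where this derivative exists. Every local minimizer satisfies it. For the MCP with $a<1$ and $\|a_i\|^2\le n$, this derivative is negative when $0<|x_i|<a\lambda$. Hence, as in [15, Corollary 4], every S³ONC solution then satisfies
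$$x_i=0\quad\text{or}\quad|x_i|\ge a\lambda\qquad\text{for all }i.\tag{1}$$

Fix a scale $\sigma>0$. For $t\ge0$ put
$$N(t)=\mathbb P(|\varepsilon|/\sigma>t),\qquad V(t)=\mathbb E(|\varepsilon|/\sigma-t)_+^2 .$$

**Definition 1 (noise profile).** For $0<u<V(0)$, let $t_u$ be the unique solution of $V(t_u)=u$, and set $\Psi(u)=N(t_u)$. For $u\ge V(0)$, set $\Psi(u)=1$.

Direct calculation gives the following as $u\to0$.

- For $N(0,\sigma^2)$ errors, $t_u^2\sim2\ln(1/u)$ and $\Psi(u)\sim u\ln(1/u)$.
- For uniform errors on $[-\sigma,\sigma]$, $\Psi(u)=(3u)^{1/3}$.
- For a density proportional to $(\sigma^2-s^2)^{\beta-1}$ on $(-\sigma,\sigma)$ with $\beta\ge1$, $\Psi(u)\asymp u^{\beta/(\beta+2)}$.
- For random signs $\pm\sigma$, $\Psi(u)=1$.

**Normalization.** In all proofs and lemmas we divide $A$ by $\sqrt n$, divide $b$ and $W$ by $\sigma$, and multiply $x$, $\lambda$ and $\lambda_{lasso}$ by $\sqrt n/\sigma$. Objective values and model errors are multiplied by $n/\sigma^2$. They become $\frac12\|Ax-b\|^2+P(x)$ and $\|Ax-\mu\|^2$, where $P(x)=\sum_iP_\lambda(|x_i|)$ and $\mu=Ax^{true}$. In these units we write
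$$F=Ax^{lasso},\quad e=F-\mu,\quad r=b-F,\quad\rho=\mathbb E\|e\|^2,\quad k=\mathbb E|S| .$$
A Lasso risk of at most $\sigma^2u$ means $\rho\le nu$.

### 2.2 Sparsity of the Lasso

The first result says that, up to one logarithm, no Lasso is denser than soft thresholding of pure noise at the same risk.

**Theorem 1.** *Let $\varepsilon$ have a log-concave density. For any $A$, $x^{true}$ and $\lambda_{lasso}$ with $\mathbb E\,\mathrm{ME}(x^{lasso})\le\sigma^2u$,*
$$\mathbb E\|x^{lasso}\|_0\le8nL\,\Psi(u)+3 .$$
*For $N(0,\sigma^2)$ errors, $\mathbb E\|x^{lasso}\|_0\le3nLu+3$.*

**Proof.** By Lemma 6 in the Appendix, $|S|\le n$, so we may assume $u<V(0)$. Let $\phi$ be the density of $W_j$, let $t=t_u$, and let $h=2\phi(t)/N(t)$ be the hazard rate at $t$. Define
$$g(s)=\phi(s)\ \text{ for }|s|\le t,\qquad g(s)=hN(|s|)/2\ \text{ for }|s|>t .$$
This function is nonnegative and Lipschitz, and it decays exponentially. We have $|g'|=h\phi$ outside $[-t,t]$, and $|g'|\le h\phi$ inside by Lemma 7. Thus the variables $\zeta_j=-g'(W_j)/\phi(W_j)$ are independent, symmetric and bounded by $h$.

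By Lemma 6, $e$ is a Lipschitz function of $W$ whose Jacobian is $\Pi_S$ almost everywhere. The diagonal entries of $\Pi_S$ lie in $[0,1]$ and sum to $|S|$. Since $g/\phi=1$ on $[-t,t]$, integration by parts gives
$$k\le nN(t)+\sum_j\mathbb E\Big[\frac{g(W_j)}{\phi(W_j)}\frac{\partial e_j}{\partial W_j}\Big]=n\Psi(u)+\mathbb E\langle\zeta,e\rangle .$$
By Hoeffding's lemma, Lemma 5 applies to $\zeta/h$, so $\mathbb E\langle\zeta,e\rangle\le\sqrt{(3Lk+7)h^2\rho}$. Lemma 7 gives $h^2\rho\le nh^2V(t)\le2n\Psi(u)$. Therefore
$$k\le n\Psi(u)+\frac{3Lk+7}{6L}+3Ln\Psi(u),$$
which proves the first claim.

For Gaussian errors take $g=\phi$. Then $k=\mathbb E\langle W,e\rangle\le\sqrt{(3Lk+7)\rho}$, and the same step gives $k\le3L\rho+3$. ∎

### 2.3 The pruned Lasso

For $i\in S$ put $m_i=x_i^{lasso}a_i/\sigma$, and let $M$ have these columns. For weights $\pi\in(0,\infty)^S$ write $\Sigma=\sum_i\pi_im_im_i^\top$. The Cauchy–Binet formula gives
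$$\det(I+\Sigma)=\sum_{T\subseteq S}\omega_T,\qquad\omega_T=\det(M_T^\top M_T)\prod_{i\in T}\pi_i,\qquad\omega_\emptyset=1.\tag{2}$$

**Definition 2.** Let $\pi$ minimize
$$\sum_{i\in S}\pi_i^{-1}+L\ln\det(I+\Sigma).\tag{3}$$
Draw $T\subseteq S$ with probability proportional to $\omega_T$. The *pruned Lasso* $x^{pr}$ is the vector supported in $T$ with $Ax^{pr}=\Pi_TAx^{lasso}$.

By (2), the function (3) is strictly convex and coercive in $(\ln\pi_i)$, so its minimizer exists and is unique. The weights are a regularized form of Lewis weights [4], and the same functional occurs in sparse Bayesian learning [22]. The law of $T$ is a determinantal point process. The two expectation identities in the next proof are known [6,12].

**Theorem 2.** *Put $Q=\Sigma(I+\Sigma)^{-1}$ and $d=\operatorname{tr}Q$. For every $b$,*
$$\mathbb E\big[\|x^{pr}\|_0\mid b\big]\le d,\qquad\mathbb E\big[\|A(x^{pr}-x^{lasso})\|^2\mid b\big]\le\sigma^2Ld .$$
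*Moreover, $Q=MU$ for a matrix $U$ whose rows have norm at most $L^{-1/2}$.*

**Proof.** Let $\ell_i=\pi_im_i^\top(I+\Sigma)^{-1}m_i$, so that $d=\sum_i\ell_i$. Stationarity in (3) reads
$$L\pi_i\ell_i=1.\tag{4}$$
Let $U$ have rows $\pi_im_i^\top(I+\Sigma)^{-1}$. Then $MU=Q$, and row $i$ has squared norm at most $\pi_i\ell_i=1/L$.

Differentiating $\det(I+z\Sigma)=\sum_Tz^{|T|}\omega_T$ at $z=1$ gives $\mathbb E[\,|T|\mid b]=d$. Applying (2) with $F$ as an additional column of weight one gives
$$\sum_T\omega_T\|F-\Pi_TF\|^2=\det(I+\Sigma+FF^\top)-\det(I+\Sigma).$$
Hence $\mathbb E[\|F-\Pi_TF\|^2\mid b]=F^\top(I+\Sigma)^{-1}F$.

Put $\tilde M=M\operatorname{diag}(\sqrt{\pi_i})$. Then $F=\tilde M(\pi_i^{-1/2})_{i\in S}$ and $\tilde M^\top(I+\Sigma)^{-1}\tilde M\preceq I$. So the last expectation is at most $\sum_i\pi_i^{-1}=Ld$. ∎

## 3 Statistical Accuracy Relative to the Lasso

### 3.1 Setting and assumptions

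**Assumption A.**

- **A.1** $\mathbb E\exp(s\varepsilon)\le\exp(\sigma^2s^2/2)$ for all real $s$.
- **A.2** $\|a_i\|^2\le n$ for all $i$.

We impose no eigenvalue condition, and $x^{true}$ need not be sparse. All four examples in Section 2.1 satisfy A.1.

**Condition B.** For a constant $K$,
$$12\le\frac{n\lambda^2}{\sigma^2L}\le K,\qquad3\le\frac{nP_\lambda(a\lambda)}{\sigma^2L}\le K .$$

This includes the tuning of [15, Corollary 7(1)], namely the MCP with $\lambda=4\sigma\sqrt{L/n}$ and $a\in[0.8,1)$. Below, $c$, $C$ and $n_0$ are positive constants that depend only on $K$ and the law of $\varepsilon/\sigma$.

### 3.2 Major results

#### 3.2.1 Upper bounds over sub-level sets

For an initial solution $z$ and $\Gamma\ge0$, define
$$\overline{\mathrm{ME}}(z,\Gamma)=\sup\{\mathrm{ME}(x):f(x)\le f(z)+\Gamma\}.$$
Let $(R_{loc},R_{glo})$ be given by any applicable row of the following table.

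| Errors satisfying A.1 | $R_{loc}(u)$ | $R_{glo}(u)$ |
|---|---|---|
| Any | $L$ | $L\sqrt u$ |
| Log-concave density | $L^2\Psi(u)$ | $L^2\sqrt{u\Psi(u)}$ |
| $N(0,\sigma^2)$ | $L^2u$ | $Lu$ |

**Theorem 3.** *Consider SCAD or MCP under Assumption A and Condition B. Let $\lambda_{lasso}$ be arbitrary, and suppose that $\mathbb E\,\mathrm{ME}(x^{lasso})\le\sigma^2u$ for some $u\in[L/n,1]$. Then*

1. $\mathbb E\,\overline{\mathrm{ME}}(x^{lasso},\Gamma)\le C\sigma^2R_{loc}(u)+4\Gamma$;
2. $\mathbb E\,\overline{\mathrm{ME}}(x^{pr},\Gamma)\le C\sigma^2R_{glo}(u)+4\Gamma$.

**Remark 1.** Part 2 covers all points with $f(x)\le\inf f+\Gamma$. These points do not depend on $\lambda_{lasso}$, so their bound may be evaluated at the optimally tuned Lasso.

The gap between the two parts can only occur when the Lasso selects nearly dependent columns.

**Corollary 1.** *In the setting of Theorem 3, let $0<\kappa\le1$ and let $\mathcal E_\kappa$ be the event that $A_S^\top A_S/n\succeq\kappa I$. Then*
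$$\mathbb E\big[\mathbb 1_{\mathcal E_\kappa}\overline{\mathrm{ME}}(x^{lasso},\Gamma)\big]\le C\kappa^{-1/2}\sigma^2R_{glo}(u)+4\Gamma .$$

#### 3.2.2 Sharpness for local solutions

In the next two theorems, A.1 holds, $\lambda_{lasso}=4\sigma\sqrt{L/n}$ as in [15], and $L/n\le u\le V(0)/4$. The one-step LLA estimator $x^{lla}$ minimizes
$$\tfrac1{2n}\|Ax-b\|^2+\sum_iP'_\lambda(|x^{lasso}_i|)\,|x_i| .$$

**Theorem 4.** *Let $p=n$, and consider SCAD or MCP with any $(a,\lambda)$. There are an invertible $A$ satisfying A.2, a parameter $x^{true}$ with one nonzero entry, and an event $\mathcal E$ of probability at least $0.99$ with the following properties. On $\mathcal E$, $x^{lla}$ is a strict local minimizer of $f$ with $f(x^{lla})\le f(x^{lasso})$. Furthermore,*
$$\mathbb E\,\mathrm{ME}(x^{lasso})\le18\sigma^2u,\qquad\mathbb E\big[\mathbb 1_{\mathcal E}\mathrm{ME}(x^{lla})\big]\ge\tfrac14\sigma^2t_u^2\Psi(u)\ge c\,\sigma^2\Psi(u).$$

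**Remark 2.** Take random signs and $u=L/n$. The Lasso then converges at the rate $\ln p/n$, while the local minimizer reached from it is inconsistent. The RE constant of this design is very small, so the result is compatible with [8,15].

#### 3.2.3 Sharpness for global solutions

**Theorem 5.** *Let $\varepsilon$ have a log-concave density or be a random sign $\pm\sigma$. Consider the MCP with $a<1$ under Condition B. Let $n\ge n_0$, $p=n-1$, and*
$$A=\sqrt{n/2}\begin{pmatrix}\mathbf 1^\top\\ I_p\end{pmatrix}.$$
*There is an $x^{true}$ with $\lceil p\Psi(u)/2\rceil$ nonzero entries for which $\mathbb E\,\mathrm{ME}(x^{lasso})\le C\sigma^2u$, while for every $W$, every S³ONC solution $x^*$ satisfies*
$$\mathrm{ME}(x^*)\ge c\,\sigma^2\sqrt{L\,u\,\Psi(u)} .$$
*In particular, this holds for every global minimizer.*

**Remark 3.** Here the columns are standardized, all their correlations equal $1/2$, and the RE constant is at least $1/2$. With uniform errors and $u=L/n$, the true support has size $O(n^{2/3}L^{1/3})$, and the ME of every S³ONC solution is at least $cn^{1/3}$ times the risk of the Lasso. This happens under the noise, normalization, RE and tuning conditions of [15, Corollary 7(1)]. The Lasso benefits from light tails by using many tiny coefficients, which (1) forbids.

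**Remark 4.** For log-concave errors, Lemma 7 gives $\Psi(Cu)\le C\Psi(u)$ when $C\ge1$. Thus Theorems 4 and 5 match Theorem 3 up to factors $O(L^2)$, and the same is true for random signs. For Gaussian errors, $u\le n^{-1/2}$ and large $n$, we have $t_u^2\ge cL$ and $\Psi(u)\ge cLu$. The lower bounds then become $c\sigma^2L^2u$ and $c\sigma^2Lu$, which match Theorem 3 up to constants.

## 4 Technical Proofs

### 4.1 Proofs of major results

#### 4.1.1 Proof of Theorem 3

Condition B gives $P(z)\le KL\|z\|_0$. By Lemmas 1 and 5, the normalized left side of Part 1 is at most
$$3\rho+8KLk+56+4\Gamma .$$
Insert $k\le n$ or one of the bounds of Theorem 1. Part 1 follows because $1\le L\le nu$, and because $u\le\Psi(u)$ for log-concave errors by Lemma 7.

By Theorem 2, $\mathbb E\|Ax^{pr}-\mu\|^2\le2\rho+2L\,\mathbb Ed$. So the normalized left side of Part 2 is at most
$$6\rho+(6+8K)L\,\mathbb Ed+56+4\Gamma .$$
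It remains to show that
$$L\,\mathbb Ed\le CnR_{glo}(u).\tag{5}$$

For general errors, $\mathbb E\langle W,e\rangle\le\sqrt{n\rho}\le n\sqrt u$. For log-concave errors, Lemma 5 and Theorem 1 give
$$\mathbb E\langle W,e\rangle\le\sqrt{(3Lk+7)\rho}\le CLn\sqrt{u\Psi(u)} .$$
In both cases Lemma 2 yields (5). For Gaussian errors, Lemma 3 and Theorem 1 give $\mathbb Ed\le Cnu$. ∎

#### 4.1.2 Proof of Corollary 1

Write $x=x^{lasso}$ and use the notation from the proof of Theorem 2. On $\mathcal E_\kappa$ we have $\tilde M^\top\tilde M\succeq\kappa\operatorname{diag}(\pi_ix_i^2)$, so
$$1-\ell_i=\big[(I+\tilde M^\top\tilde M)^{-1}\big]_{ii}\le(1+\kappa\pi_ix_i^2)^{-1}.$$
With (4), this gives $L\ell_i^2\ge\kappa x_i^2(1-\ell_i)$. Hence either $\ell_i\ge1/2$ or $|x_i|\le\ell_i\sqrt{2L/\kappa}$.

Since $P_\lambda(|x_i|)\le\min\{KL,\sqrt{KL}\,|x_i|\}$, we obtain $P(x)\le C\kappa^{-1/2}Ld$. Now apply Lemma 1 and (5). ∎

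#### 4.1.3 Proof of Theorem 4

Let $t=t_u$. Since $\sqrt{V(0)}\le t+\sqrt{V(t)}$, we have $t^2\ge V(0)/4$. Let $\delta_1,\dots,\delta_n$ be the coordinate vectors. For small $\eta>0$, put $\alpha=1-\eta t/\lambda_{lasso}$ and
$$a_1=\delta_1,\qquad a_j=\alpha\delta_1+\eta\delta_j\quad(j\ge2),\qquad x^{true}=\eta^{-2}\delta_1 .$$
This design is invertible, and its columns have norm at most one when $\eta$ is small. The following two descriptions hold for each fixed $W$ once $\eta$ is small enough.

*The Lasso.* Put
$$x_j=(W_j-t)_+/\eta\quad(j\ge2),\qquad x_1=\eta^{-2}+W_1-\lambda_{lasso}-\alpha\sum_{j\ge2}x_j>0 .$$
The residual has $r_1=\lambda_{lasso}$ and $r_j=\min\{W_j,t\}$. So $a_1^\top r=\lambda_{lasso}$ and $a_j^\top r=\lambda_{lasso}-\eta(t-W_j)_+$. The optimality conditions hold, so $x=x^{lasso}$, and
$$\|e\|^2=(W_1-\lambda_{lasso})^2+\sum_{j\ge2}(W_j-t)_+^2 .\tag{6}$$

*The LLA step.* All nonzero Lasso coefficients exceed $a\lambda$. The LLA weights are therefore $0$ on $S=\{1\}\cup\{j\ge2:W_j>t\}$ and $\lambda$ elsewhere.

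Let $x^*$ be the least squares fit on $S$. Its coefficients on $S$ also exceed $a\lambda$. Its residual $r^*$ satisfies $a_j^\top r^*=0$ on $S$, and $|a_j^\top r^*|=\eta|W_j|<\lambda$ off $S$. Thus $x^*=x^{lla}$. For small $v\ne0$,
$$f(x^*+v)-f(x^*)=\tfrac12\|Av\|^2+\sum_{j\notin S}\big(P_\lambda(|v_j|)-v_ja_j^\top r^*\big)>0 .$$
Also, $x^*$ has the same penalty as the Lasso and no larger residual, so $f(x^*)\le f(x^{lasso})$. Finally,
$$\|Ax^*-\mu\|^2=\sum_{j\in S}W_j^2 .\tag{7}$$

*Choice of $\eta$.* Let $\mathcal E$ be the event on which both descriptions hold. Its indicator tends to one pointwise as $\eta\to0$. By (6) at $W=0$ and the Lipschitz property of $F$, we have $\|e\|\le\lambda_{lasso}+\|W\|$ for all small $\eta$. Dominated convergence gives
$$\rho\to V(0)+16L+(n-1)u/2<18nu .$$
By (7) and Fatou's lemma,
$$\liminf_{\eta\to0}\mathbb E\big[\mathbb 1_{\mathcal E}\|Ax^{lla}-\mu\|^2\big]\ge(n-1)t^2\Psi(u)/2>nt^2\Psi(u)/4 .$$
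Any sufficiently small $\eta$ proves the theorem. ∎

#### 4.1.4 Proof of Theorem 5

Index the rows by $0,\dots,p$ and put $z=x/\sqrt2$. The normalized fit is then $(\sum_jz_j,\,z)$, and the Lasso penalty is $\nu\|z\|_1$ with $\nu=\sqrt{32L}$.

Let $t=t_u$. Assumption A.1 gives $1/n\le V(t)\le4e^{-t^2/2}$, so $t\le\nu$. Define
$$v=p\,\mathbb E(W_1-t)_+,\qquad s=\lceil p\Psi(u)/2\rceil .$$
Let the true vector $z^0$ have $s$ entries equal to $v/s$ and all others zero. We have
$$p\sqrt{u\Psi(u)/8}\le v\le\tfrac12p\sqrt{u\Psi(u)},\qquad\Psi(u)\ge u .\tag{8}$$
The upper bound on $v$ is the Cauchy–Schwarz inequality. The other two bounds follow from Lemma 7, or directly for random signs. Consequently $\|z^0\|_\infty\le1$ and $\|z^0\|^2\le pu/2$.

*The Lasso.* We compare $b$ with a response whose Lasso solution is explicit. For $j\ge1$ put
$$\tilde z_j=(W_j-t)_+,\qquad\tilde b_j=\max\{W_j,-t\},\qquad\tilde b_0=\sum_j\tilde z_j+\nu-t .$$
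The residual $\tilde r$ of $\tilde z$ at $\tilde b$ has $\tilde r_0=\nu-t$ and $\tilde r_j\in[-t,t]$, with $\tilde r_j=t$ whenever $\tilde z_j>0$. So $|\tilde r_0+\tilde r_j|\le\nu$, and $\tilde r_0+\tilde r_j=\nu$ on the support. Hence $\tilde z$ is the Lasso solution at $\tilde b$.

Since $F$ is 1-Lipschitz, $\|e\|\le\|b-\tilde b\|+\|F(\tilde b)-\mu\|$. This is at most
$$2\Big|\sum_j\tilde z_j-v\Big|+2\|z^0\|+\|\tilde z\|+\Big(\sum_{j\ge1}(-W_j-t)_+^2\Big)^{1/2}+|W_0|+\nu .$$
The sum $\sum_j\tilde z_j$ has mean $v$ and variance at most $pu/2$. Each of the other terms also has second moment $O(nu)$. Thus $\rho\le Cnu$.

*The S³ONC solutions.* By (1), every nonzero entry of such a solution has $|z_j|\ge\gamma:=a\lambda/\sqrt2$. Condition B gives $c\sqrt L\le\gamma\le C\sqrt L$, and (8) gives $v\ge cL$. For $n\ge n_0$ we therefore have $2\le\gamma\le v$.

Every nonzero entry then satisfies $(z_j-z_j^0)^2\ge z_j^2/4\ge\gamma|z_j|/4$. Considering the cases $\|z\|_1\le v/2$ and $\|z\|_1>v/2$ separately, we get
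$$\Big(\sum_jz_j-v\Big)^2+\|z-z^0\|^2\ge\min\{v^2/4,\ \gamma v/8\}=\gamma v/8 .$$
The claim follows from (8). ∎

### 4.2 Auxiliary results

The first lemma is a sub-level set version of the oracle inequality in [18], proved by Maurey's sampling argument [17]. The variable $\xi(W)$ is defined in Lemma 5.

**Lemma 1.** *Under A.2 and Condition B, $f(x)\le f(z)+\Gamma$ implies*
$$\|Ax-\mu\|^2\le3\|Az-\mu\|^2+8P(z)+8\xi(W)+4\Gamma .$$

**Proof.** For any $\tilde x$, the definition of $\xi$ gives
$$|\langle W,A\tilde x-\mu\rangle|\le\tfrac14\|A\tilde x-\mu\|^2+3L\|\tilde x\|_0+\xi(W).\tag{9}$$
Put $\tau=\sqrt{12L}$. Given $x$, form $\tilde x$ by keeping the entries with $|x_i|\ge\tau$ and rounding the others independently. Each rounded entry equals $\tau\operatorname{sign}(x_i)$ with probability $|x_i|/\tau$, and zero otherwise.

Now average (9) over the rounding. Beyond $\frac14\|Ax-\mu\|^2+\xi(W)$, a kept entry contributes $3L=\tau^2/4$. A rounded entry contributes at most
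$$\tfrac14|x_i|(\tau-|x_i|)+3L|x_i|/\tau=\tau|x_i|/2-x_i^2/4 .$$
In both cases the contribution is at most
$$\min\{\tau|x_i|/2,\,3L\}\le\min\{\lambda|x_i|/2,\,P_\lambda(a\lambda)\}\le P_\lambda(|x_i|).$$
Thus, for every $x$,
$$|\langle W,Ax-\mu\rangle|\le\tfrac14\|Ax-\mu\|^2+P(x)+\xi(W).$$
Expand the squares in $f(x)\le f(z)+\Gamma$ and apply this bound to both $x$ and $z$. ∎

The next lemma bounds the size of the pruned model by the covariance between the noise and the fit. It requires no density.

**Lemma 2.** *Under A.1, $\mathbb Ed\le C(\mathbb E\langle W,e\rangle+\rho+1)$.*

**Proof.** Let $W'$ be an independent copy of $W$, with Lasso quantities $F'$, $e'$ and $r'$. The optimality conditions give
$$\langle m_i,r-r'\rangle=\lambda_{lasso}|x_i^{lasso}|-x_i^{lasso}a_i^\top r'\ge0 .$$
Hence
$$B:=\langle F,r-r'\rangle=\|M^\top(r-r')\|_1 .$$
Likewise $B':=\langle F',r'-r\rangle\ge0$, and
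$$B+B'=\langle e-e',W-W'\rangle-\|e-e'\|^2 .$$
Exchangeability gives $\mathbb EB\le\mathbb E\langle W,e\rangle$. Since $e-e'$ lies in the column space of $A$, we also have $B\le\frac14\|\Pi_{\{1,\dots,p\}}(W-W')\|^2$. By A.1, it follows that $(\mathbb EB^2)^{1/2}\le Cp$.

Take $Q=MU$ from Theorem 2, which depends only on $W$, and put $Z=\|UW'\|_\infty$. The bound on the rows of $U$ gives $\mathbb P(Z>s)\le2pe^{-Ls^2/2}$. Thus $\mathbb E(Z-3)_+^2\le4p^{-7/2}$, and
$$\mathbb E[ZB]\le3\,\mathbb E\langle W,e\rangle+C .$$

Write $W'=r+(r'-r)+e'$ and take the inner product with $QW'$. The first term has mean zero. The second equals $\langle UW',M^\top(r'-r)\rangle\le ZB$. For the third, use the Cauchy–Schwarz inequality with $\mathbb E\|QW'\|^2\le\mathbb Ed$. We obtain
$$V(0)\,\mathbb Ed=\mathbb E\langle QW',W'\rangle\le3\,\mathbb E\langle W,e\rangle+C+\sqrt{\rho\,\mathbb Ed}.$$
Solving for $\mathbb Ed$ completes the proof. ∎

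**Lemma 3.** *For standard Gaussian errors, $\mathbb Ed\le8\rho+\sqrt{8\rho k/L}$.*

**Proof.** Put $d_1=\operatorname{tr}[M^\top M(I+M^\top M)^{-1}]$. Condition on a nonzero sign vector $s$ of positive probability, as in [13], and use the notation of Lemma 6(b).

The vector $y(b)$ depends only on $\Pi_Sb$, and $r(b)$ depends only on $(I-\Pi_S)b$, so they are independent. Given $s$, the vector $y$ is therefore a Gaussian with precision matrix $G$, restricted to the positive orthant. With $D=\operatorname{diag}(y)$, we have $d_1=\operatorname{tr}[G(G+D^{-2})^{-1}]$. Lemma 4 now gives
$$\mathbb E[d_1\mid s]\le4\operatorname{tr}\big(G\operatorname{Cov}(y\mid s)\big)=4\operatorname{tr}\operatorname{Cov}(F\mid s)\le4\,\mathbb E[\|e\|^2\mid s].$$
Since $d_1=0$ when $s=0$, we conclude that $\mathbb Ed_1\le4\rho$.

Let $\Pi$ project onto the left singular vectors of $M$ with singular value above one. Then $\operatorname{rank}\Pi\le2d_1$ and $\|(I-\Pi)M\|_F^2\le2d_1$. Since $0\preceq Q\preceq I$ and $\|U\|_F^2\le|S|/L$,
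$$d=\operatorname{tr}(\Pi Q)+\operatorname{tr}((I-\Pi)MU)\le2d_1+\sqrt{2d_1|S|/L}.$$
Take expectations and apply the Cauchy–Schwarz inequality. ∎

The last lemma combines the Cramér–Rao argument with the classical Bochner identity.

**Lemma 4.** *Let $y$ have density proportional to $e^{-\psi}$ on $(0,\infty)^m$, where $\psi$ is quadratic with Hessian $G\succ0$. With $D=\operatorname{diag}(y)$ and $H=G+D^{-2}$,*
$$\operatorname{Cov}(y)\succeq\tfrac14\,\mathbb EH^{-1}.$$

**Proof.** Fix $v\in\mathbb R^m$. Let
$$X(y)=H^{-1}v=D(I+DGD)^{-1}Dv,$$
and let $J$ be its Jacobian. The field $X$ is smooth on $\mathbb R^m$, and it and its derivatives grow at most polynomially. On the face $\{y_i=0\}$, the $i$-th components of both $X$ and $JX$ vanish.

For a vector field $Y$ write $\mathcal DY=\langle\nabla\psi,Y\rangle-\operatorname{div}Y$. For $Y\in\{X,JX\}$ and smooth $\varphi$ of polynomial growth, integration by parts has no boundary term, so
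$$\mathbb E[\varphi\,\mathcal DY]=\mathbb E\langle\nabla\varphi,Y\rangle .\tag{10}$$
Direct differentiation gives $\langle\nabla\mathcal DX,X\rangle=X^\top GX+\operatorname{tr}J^2+\mathcal D(JX)$. Two applications of (10) yield
$$\mathbb E(\mathcal DX)^2=\mathbb E[X^\top GX+\operatorname{tr}J^2].$$

Differentiating $HX=v$ shows that
$$D^{-1}JD=2(I+DGD)^{-1}\operatorname{diag}(X_i/y_i).$$
Hence $\operatorname{tr}J^2\le\|D^{-1}JD\|_F^2\le4X^\top D^{-2}X$. Therefore $\mathbb E(\mathcal DX)^2\le4q$, where $q=\mathbb E[X^\top HX]=v^\top(\mathbb EH^{-1})v$.

Finally, apply (10) with $Y=X$ and $\varphi=v^\top(y-\mathbb Ey)$. This gives $q\le\sqrt{v^\top\operatorname{Cov}(y)v}\,\sqrt{4q}$, which is the claim. ∎

## 5 An Initialization with the Guarantee of a Global Solution

Part 2 of Theorem 3 does not require global optimization. It applies to the output of the following procedure.

1. Solve the Lasso.
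2. Minimize (3), a smooth convex problem in the at most $n$ variables $\ln\pi_i$.
3. Draw $T$ by the spectral sampler for determinantal processes [12], and form $x^{pr}$.
4. Run any descent method for $f$ from $x^{pr}$.

Step 2 need not be exact. If $\frac12\le L\pi_i\ell_i\le2$ holds in place of (4), the bounds of Theorem 2 change by a factor of at most two, and Theorem 3 is unchanged apart from constants.

One may also run Steps 1–3 on a fixed finite grid of values of $\lambda_{lasso}$ and start Step 4 at the candidate with the smallest $f$. Its sub-level set is contained in those of all the other candidates. The bound then holds with the smallest Lasso risk on the grid, although that risk is never estimated.

## 6 Conclusion

A smaller FCPSLR objective preserves the accuracy of the Lasso to an extent set by the error distribution. For Gaussian errors the worst loss is a factor of order $\ln^2p$. For uniform errors or random signs it can be a power of $n$. Up to logarithms, global optimization or pruning reduces the loss factor to its square root, and for the MCP with $a<1$ no choice of S³ONC solution can do better in general.

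Several questions remain. The logarithmic factors are not matched for non-Gaussian errors. For laws that are neither log-concave nor random signs, the only upper bounds we have are those in the first row of the table in Section 3.2.1. We have not proved an analogue of Theorem 5 for SCAD. Finally, our examples use designs with high-leverage observations, and we do not claim that such losses are typical.

## A Some Useful Lemmas

**Lemma 5.** *Let $\Pi_T^+$ project onto the span of $\mu$ and $\{a_i:i\in T\}$, and put*
$$\xi(Z)=\max_{T\subseteq\{1,\dots,p\}}\big(\|\Pi_T^+Z\|^2-3L|T|\big).$$
*If $\mathbb E\exp\langle v,Z\rangle\le\exp(\|v\|^2/2)$ for all $v$, then $\mathbb E\xi(Z)\le7$. Moreover, $\mathbb E\langle Z,e\rangle\le\sqrt{(3Lk+7)\rho}$ for any joint law of $Z$ and $W$.*

**Proof.** Let $g$ be an independent standard Gaussian vector. For a projection $\Pi$ of rank $m$,
$$\mathbb E\exp(\|\Pi Z\|^2/3)=\mathbb E\exp\big(\sqrt{2/3}\,\langle\Pi g,Z\rangle\big)\le\mathbb E\exp(\|\Pi g\|^2/3)=3^{m/2}.$$
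Summing over $T$ gives $\mathbb E\exp(\xi/3)\le\sqrt3\,(1+\sqrt3/p)^p$. By Jensen's inequality, $\mathbb E\xi\le\frac32\ln3+3\sqrt3<7$.

Since $e=\Pi_S^+e$, we have $\langle Z,e\rangle\le(3L|S|+\xi)^{1/2}\|e\|$. The second claim follows by the Cauchy–Schwarz inequality. ∎

**Lemma 6.** *(a) All Lasso solutions have the same fit $F$, which is a 1-Lipschitz function of $b$. A vector $x$ is a solution if and only if its residual satisfies $\|A^\top r\|_\infty\le\lambda_{lasso}$ and $a_i^\top r=\lambda_{lasso}\operatorname{sign}(x_i)$ on its support.*

*(b) Let $s$ be a sign vector taken by $x^{lasso}$ for some response, with support $S$. Let $\bar A$ have columns $s_ia_i$ for $i\in S$. Then $G=\bar A^\top\bar A$ is invertible. Put*
$$y(b)=G^{-1}(\bar A^\top b-\lambda_{lasso}\mathbf 1),\qquad r(b)=(I-\Pi_S)b+\lambda_{lasso}\bar AG^{-1}\mathbf 1 .$$
*Then $\operatorname{sign}(x^{lasso})=s$ if and only if $y(b)>0$ and $\|A^\top r(b)\|_\infty\le\lambda_{lasso}$. In that case $(|x_i^{lasso}|)_{i\in S}=y(b)$ and $F=\bar Ay(b)$.*

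*(c) For almost every $b$, the Jacobian of $F$ is $\Pi_S$, which has rank $|S|$.*

**Proof.** Part (a) is standard [19,21].

For (b), let $\Phi(x)=(\|x\|_1,|x_1|,\dots,|x_p|)$. Call $x$ *minimal* if it minimizes $\Phi$ lexicographically over $x+\ker A$. By (a), two Lasso solutions never have opposite signs in a coordinate. So $x^{lasso}$ is the only minimal Lasso solution.

The components of $\Phi$ are convex and piecewise linear. Hence $x$ is minimal exactly when the directional derivative $\Phi'(x;v)$ is lexicographically nonnegative for every $v\in\ker A$. This condition depends only on $\operatorname{sign}(x)$.

If a nonzero $v\in\ker A$ were supported in $S$, then $\Phi'(x;-v)=-\Phi'(x;v)\ne0$, contradicting minimality. Thus $G$ is invertible. The stated inequalities are exactly the optimality conditions for a vector with sign $s$, and every such vector is minimal. This proves (b).

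For (c), the regions in (b) are convex and finite in number, so their boundaries form a null set. On each region, $F$ is affine with linear part $\Pi_S$. ∎

**Lemma 7.** *Let $W_1$ have a symmetric log-concave density $\phi$. Where $N>0$, put $h=2\phi/N$ and $N_1(t)=\mathbb E(|W_1|-t)_+$. Then $h$ is nondecreasing, $|\phi'|\le h\phi$ almost everywhere, $V/N$ is nonincreasing, and*
$$V\le V(0)\,N,\qquad V\le2N/h^2,\qquad VN\le2N_1^2 .$$
*In particular, $\Psi(u)/u$ is nonincreasing, and under A.1 we have $\Psi(u)\ge u$ for $u\le1$.*

**Proof.** The tail of a log-concave density is log-concave. So $h=-N'/N$ is nondecreasing, and $N(t+s)/N(t)$ is nonincreasing in $t$ and at most $e^{-h(t)s}$.

The formulas
$$V(t)=2\int_0^\infty sN(t+s)\,ds,\qquad N_1(t)=\int_0^\infty N(t+s)\,ds$$
show that $V/N$ and $N_1/N$ are nonincreasing, and they give the first two inequalities. The third follows from
$$V(t)=2\int_t^\infty N_1\le2\,\frac{N_1(t)}{N(t)}\int_t^\infty N=\frac{2N_1(t)^2}{N(t)} .$$

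The density is nonincreasing on $[0,\infty)$. If $q=-\phi'(t)/\phi(t)>0$, then $\phi(t+s)\le\phi(t)e^{-qs}$, so $N(t)\le2\phi(t)/q$ and $q\le h(t)$.

The last assertions follow from Definition 1, since A.1 gives $V(0)\le1$. ∎
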